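# Polynomially Scaled Quantitative Coalgebraic Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantitative modal logics assign truth degrees in the unit interval, and coalgebra treats their relational, probabilistic and metric variants uniformly. Gebhart, Schröder and Wild have shown that over the non-expansive propositional base, satisfiability is in PSpace for every *polynomial-space bounded* logic. We replace this criterion with a strictly weaker one, being *polynomially scaled*, and derive a stronger conclusion: satisfiability is in PSpace, and satisfiability under global assumptions (interval bounds imposed at every state) is in ExpTime. For Sugeno modalities with small, efficiently described semialgebraic one-step models, such as *generally*, the criterion allows unrestricted use of any finite stock of semialgebraic unary connectives. For such logics, the PSpace bound also persists under polynomial constraints between truth values, and when Łukasiewicz connectives or expectations occur at a fixed number of modal depths. The ExpTime bound does not extend to general concept inclusions, which we show make the logic of *generally* undecidable. Inclusions remain in ExpTime for semialgebraic logics over the non-expansive base that admit rounding.

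**Keywords:** Quantitative modal logics, coalgebra, global assumptions, complexity

## 1 Introduction

Modal logics with truth degrees in $[0,1]$ describe vague concepts in knowledge representation and characterize behavioural distances in concurrency [19]. Their modalities range from fuzzy relational diamonds to the probabilistic operators *probably*, which takes expectations, and *generally*, which takes Sugeno integrals [17]. Coalgebraic logic covers all of these by viewing the system type as a functor and the modalities as predicate liftings.

The cost of reasoning depends on the propositional base. Over the Łukasiewicz base, Schröder and Pattinson [17] decide satisfiability of strict bounds in NExpTime for *generally* and in ExpSpace for *probably*. The *non-expansive* base retains only minimum, negation and shifts by constants. Over this base, the main theorem of Gebhart, Schröder and Wild [7, Theorem 5.10] puts satisfiability in PSpace for all *polynomial-space bounded* logics. These logics have tableau co-rules that branch at most exponentially and whose thresholds stay on the rational grid spanned by the input.

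This theorem has three limitations. The grid condition fails already for a modality discounted by $2/3$. Formulas are compared only with constants, so validity of an inequality $\phi\le\psi$ is not covered. Finally, there are no global assumptions. A generic algorithm for global assumptions or TBoxes, ideally in ExpTime, is posed as a problem in [7].

We address all three points using *scales*, finite sets of real thresholds attached to the individual occurrences of subformulas.

1. Every polynomial-space bounded logic is *polynomially scaled* (Theorem 4.2), and the converse fails (Example 5.6). In every polynomially scaled logic, satisfiability is in PSpace, and satisfiability under interval bounds imposed at all states is in ExpTime (Theorem 4.3, our main result).
2. The criterion holds for *semialgebraic* logics (Definition 5.1) built from minimum, Sugeno modalities and unary connectives such as discounts, squares and square roots (Theorem 5.5). Without global assumptions, PSpace persists if the query is a polynomial constraint on truth values and other semialgebraic operators occur at a fixed number of modal depths (Theorem 5.7). In particular, validity of inequalities in the logic of *generally* is in PSpace. The best earlier bound known to us is the coNExpTime bound that results from [17].
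3. If TBoxes consist of inclusions $\phi\sqsubseteq\psi$, as in [6], then no generic algorithm exists, since the logic of *generally* becomes undecidable (Theorem 6.1). For semialgebraic logics over the non-expansive base, a rounding condition restores ExpTime (Proposition 6.3).

**Related Work.** Recursion over one-step satisfiability problems is a known route to PSpace bounds in two-valued coalgebraic logic [16]. Type elimination [14] is the corresponding route to ExpTime bounds under global assumptions [11]. We use both. Replacing fuzzy predicates by finitely many cuts goes back at least to Straccia [18]. What is new here is that co-rules force cuts to determine modal values (Lemma 3.2), and that exponentially many cuts with real thresholds can be handled in polynomial space.

Sugeno modalities have been studied coalgebraically by Forster et al. [5]. Unary connectives are known as *hedges* [20] and have been added to fuzzy $\mathcal{ALC}$ [9]. Hájek [8] proves a PSpace bound for *probably* without nesting. Reasoning with inclusions is ExpTime-complete in non-expansive fuzzy $\mathcal{ALC}$ [6], from which we take the rounding map. Inclusions are known to cause undecidability over many t-norm bases [1]. In Theorem 6.1, the arithmetic comes from the modality instead. The proof of Theorem 5.7 enumerates sign conditions in the manner of Koiran and Perifel [10].

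**Organization.** Section 2 fixes the framework. Sections 3 and 4 introduce scales and prove the main result, with *generally* as the running example. Section 5 treats semialgebraic logics, and Section 6 treats inclusions. Further instances follow in Section 7. Two reductions are given in the appendix.

## 2 Quantitative Coalgebraic Logic with Hedges

We use the framework of [7], extended with further unary connectives.

**Syntax.** Fix a set $\Lambda$ of unary modalities, an infinite set of atoms $p$, and a set $H$ of functions $[0,1]\to[0,1]$, called *hedges*. We require that $H$ contains $\neg r=1-r$ and the shifts $r\ominus c=\max(0,r-c)$ for rational $c\in[0,1]$. Formulas are given by
$$\phi,\psi::=0\mid p\mid h\phi\mid\phi\land\psi\mid\heartsuit\phi\qquad(h\in H,\ \heartsuit\in\Lambda).$$
Disjunction, rational constants and truncated addition $\phi\oplus c$ of a constant are definable. A logic is *plain* if its only hedges are negation and shifts. The plain logics are those of [7]. Operators have finite codes, constants are written in binary, and formulas are measured as trees.

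**Semantics.** Fix a functor $F$ on sets. We assume $F1\ne\emptyset$, as otherwise nothing is satisfiable. A modality $\heartsuit$ assigns a value $\heartsuit f(t)\in[0,1]$ to each $f\colon X\to[0,1]$ and $t\in FX$, subject to *naturality*:
$$\heartsuit(f\circ g)(t)=\heartsuit f(Fg(t))\qquad(g\colon Y\to X,\ t\in FY).$$
A *model* consists of a coalgebra $\xi\colon X\to FX$ and a map $X\to[0,1]$ for each atom. The extension $[\![\phi]\!]\colon X\to[0,1]$ is defined by applying hedges pointwise, reading $\land$ as minimum, and putting $[\![\heartsuit\phi]\!](x)=\heartsuit[\![\phi]\!](\xi(x))$.

We call $\heartsuit$ a *Sugeno modality* if
$$\heartsuit f(t)\triangleright a\iff\heartsuit 1_{\{f\triangleright a\}}(t)\triangleright a\tag{S}$$
for all $f$, $t$, real $a\in[0,1]$ and ${\triangleright}\in\{>,\ge\}$. Here $1_A$ is the indicator function of $A$.

**The logic of 'generally'.** Let $\mathcal D$ be the discrete distribution functor, and put
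$$\mathbf Gf(\mu)=\sup_{\alpha\in[0,1]}\min(\alpha,\mu(f\ge\alpha)).$$
Then $\mathbf G1_A(\mu)=\mu(A)$. By [7, Lemma 5.2], $\mathbf Gf(\mu)\triangleright a$ iff $\mu(f\triangleright a)\triangleright a$, so $\mathbf G$ is a Sugeno modality. We write $\mathcal L_{\mathsf{gen}}$ for its plain logic. The modality *probably* is $\mathbf Ef(\mu)=\sum_x\mu(x)f(x)$.

**Sequents.** A *sequent* is a finite set of literals $\phi\in I$, where $I\subseteq[0,1]$ is an interval with rational endpoints, open or closed at either end. A sequent $\Gamma$ is *satisfiable under the global assumption* $\Theta$, another sequent, if some model satisfies $\Theta$ at every state and $\Gamma$ at some state. Ordinary satisfiability is the case $\Theta=\emptyset$.

**Co-rules.** We recall what we need of [7, Definitions 4.4, 4.5, 5.1 and 5.8]. A *one-step model* $(X,f,t)$ consists of a nonempty set $X$, a map $f=(f_1,\dots,f_n)\colon X\to[0,1]^n$, and $t\in FX$. A *premise* is a list $(\heartsuit_iv_i\in I_i)_{i\le n}$ with distinct variables $v_i$ and nonempty intervals $I_i$. The one-step model satisfies it if $\heartsuit_if_i(t)\in I_i$ for all $i$.

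A *co-rule* for a premise is a finite list of boxes in $[0,1]^n$ with rational endpoints, its *conclusions*. The map $f$ *realizes* the co-rule if $f[X]$ meets every conclusion. A *polynomial-space bounded* logic is plain and provides, for each premise with rational endpoints, a finite set of co-rules with the following properties.

- *Soundness and completeness:* $f$ extends to a one-step model of the premise iff $f$ realizes one of the co-rules.
- *Space:* There are at most exponentially many co-rules and conclusions. Their existence can be tested, and each conclusion computed, from their indices in polynomial space.
- *Endpoints:* The endpoints of conclusions lie in the additive group generated by $1$ and the endpoints of the premise.

## 3 Scales in the One-Step Logic

We first isolate the information about its argument that an operator needs in order to decide given thresholds.

**Definition 3.1.** A *scale* is a finite set $T\subseteq[0,1]$ of reals containing $0$ and $1$. Its *cells* are the singletons $\{a\}$ for $a\in T$ and the open intervals between neighbouring points of $T$. We write $r\sim_Ts$ if $r$ and $s$ lie in the same cell, and extend $\sim_T$ pointwise to predicates.

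A scale $T'$ *determines* $T$ through a hedge $h$ if $r\sim_{T'}s$ implies $h(r)\sim_Th(s)$. It determines $T$ through a modality $\heartsuit$ if $f\sim_{T'}g$ implies $\heartsuit f(t)\sim_T\heartsuit g(t)$ for all $t$.

By (S), every scale determines itself through every Sugeno modality.

Soundness of a co-rule only provides a transition $t$ that may depend on the exact values of $f$. This is an obstacle to building cyclic models, where those values depend in turn on the transitions. The next lemma removes the obstacle. Write $Z_D=\{0,1/D,\dots,1\}$.

**Lemma 3.2.** *Let $I,J$ be disjoint, and suppose that the premise $(\heartsuit v_1\in I,\ \heartsuit v_2\in J)$ has a sound and complete set of co-rules whose conclusions have all their endpoints in a scale $T'$. If $f\sim_{T'}g$ and $\heartsuit f(t)\in I$, then $\heartsuit g(t)\notin J$.*

*Consequently, in a polynomial-space bounded logic, each $Z_D$ determines itself through every modality.*

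*Proof.* Suppose that $\heartsuit g(t)\in J$. Then $f\ne g$, so the carrier is nonempty. By completeness, $(f,g)$ realizes one of the co-rules. Membership in a conclusion depends only on $T'$-cells, so $(f,f)$ realizes the same co-rule. Soundness yields $t'$ with $\heartsuit f(t')\in I\cap J$, a contradiction.

For the second claim, let $I,J$ range over pairs of distinct cells of $Z_D$. The endpoint condition allows the choice $T'=Z_D$. ∎

**Example 3.3.** Consider the non-expansive modalities $\frac23\mathbf Gf(\mu)$ and $\frac12(\mathbf Gf(\mu))^2$. On a one-point carrier, they act as $r\mapsto\frac23r$ and $r\mapsto\frac12r^2$.

The first sends $0.6\sim_{Z_2}0.9$ to $0.4\not\sim_{Z_2}0.6$, so its plain logic is not polynomial-space bounded. For the second, take $I=[0,\frac14)$ and $J=(\frac14,1]$. Every rational scale has a cell with points on both sides of $1/\sqrt2$. Hence this premise has no finite sound and complete set of co-rules at all.

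Now fix a finite list of formulas. We work with *occurrences* of subformulas, that is, nodes of the syntax trees. *Layer* $\ell$ consists of the occurrences that lie below exactly $\ell$ modalities. The *top* occurrences of layer $0$ are the roots. Those of layer $\ell+1$ are the arguments of the modal occurrences of layer $\ell$.

Let $R_\ell$ be the set of value vectors that the top occurrences of layer $\ell$ take at states of models. If $d$ is the last layer, then $R_{d+1}$ contains just the empty vector. The following is the local reduction of [7, Lemma 3.3], stated for exact values.

**Lemma 3.4.** *Let $\heartsuit_1\phi_1,\dots,\heartsuit_n\phi_n$ be the modal occurrences of layer $\ell$, and prescribe arbitrary values for the atoms. Some state has these atom values and gives value $y_i$ to each $\heartsuit_i\phi_i$ iff there is a one-step model $(X,f,t)$ with $f[X]\subseteq R_{\ell+1}$ and $\heartsuit_if_i(t)=y_i$ for all $i$.*

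*Proof.* Given a state $x$, take $f_i=[\![\phi_i]\!]$ and $t=\xi(x)$. Conversely, choose for each $x\in X$ a model with a state $j(x)$ realizing $f(x)$. To the disjoint union of these models, add a state with transition $Fj(t)$ and the prescribed atom values. By naturality, the old states keep their values and the new state has the required ones. ∎

**Definition 3.5.** An assignment of scales $T_u$ to occurrences $u$ is *admissible* if the arguments of each conjunction have the scale of that conjunction, and $T_{u'}$ determines $T_u$ through $o$ whenever $u$ applies a unary operator $o$ to $u'$.

Let $U$ be a layer or the set of all occurrences. A *type* on $U$ chooses a cell $a(u)$ of $T_u$ for each $u\in U$ such that:

- $a(u)=\{0\}$ if $u$ is an occurrence of $0$;
- a conjunction receives the lower of the cells of its arguments;
- $h[a(u')]\subseteq a(u)$ if $u$ applies the hedge $h$ to $u'$;
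- the cells chosen for the occurrences of any one atom have a common point.

The *premise of $a$* is $(\heartsuit_iv_i\in a(u_i))_i$, where the $u_i=\heartsuit_i\phi_i$ are the modal occurrences in $U$. A set $S$ of boxes *supports* a premise if the premise has a one-step model $(X,f,t)$ with $f[X]\subseteq\bigcup S$.

For admissible scales, the cells of the values at any state form a type. Conversely, if the atoms and modal occurrences in $U$ have values in the cells given by a type, then by induction so do all occurrences in $U$.

We identify tuples of cells with boxes. Let $S_\ell$ be the set of tuples of cells, indexed by the top occurrences of layer $\ell$, that meet $R_\ell$.

**Lemma 3.6.** *Let layer $\ell$ and the top occurrences of layer $\ell+1$ carry admissible scales. Then $s\in S_\ell$ iff $s$ extends to a type on layer $\ell$ whose premise is supported by $S_{\ell+1}$.*

*Proof.* For 'only if', take the type of a state witnessing $s\in S_\ell$ and apply Lemma 3.4.

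For 'if', let $a$ be such a type, with supporting one-step model $(X,f,t)$. Replace each $f(x)$ by a vector of $R_{\ell+1}$ in the same cells. By admissibility, the premise remains satisfied with the same $t$. Give each atom a value common to its cells and apply Lemma 3.4. The resulting state has type $a$. ∎

## 4 Polynomially Scaled Logics

We now impose bounds on scales. A *context* $\kappa=(I,w)$ consists of an interval $I$ with rational endpoints and a word $w$ of hedges and modalities. We write $\kappa o$ for $(I,wo)$. An occurrence in a literal $\phi\in I$ has the context $(I,w)$, where $w$ lists the unary operators strictly above it, outermost first. Algorithms refer to a cell by its position in the scale, written in binary.

**Definition 4.1.** A logic is *polynomially scaled* if there are scales $T_\kappa$ with $|T_\kappa|\le2^{\mathrm{poly}(|\kappa|)}$ that satisfy the following conditions.

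1. The interval $I$ is a union of cells of $T_{(I,\epsilon)}$, and $T_{\kappa o}$ determines $T_\kappa$ through $o$.
2. In polynomial space, one can
   - compute $|T_\kappa|$;
   - decide whether a cell of $T_{(I,\epsilon)}$ lies in $I$;
   - decide whether a cell of $T_\kappa$ meets a cell of $T_{\kappa'}$;
   - compute the cell of $T_\kappa$ into which a hedge $h$ maps a given cell of $T_{\kappa h}$.
3. Given contexts $\kappa_i$, modalities $\heartsuit_i$, cells $\beta_i$ of $T_{\kappa_i}$, and an oracle for a set $S$ of tuples of cells of the scales $T_{\kappa_i\heartsuit_i}$, one can decide in polynomial space whether $S$ supports $(\heartsuit_iv_i\in\beta_i)_i$.

The points of a scale need not be rational, and the scale may change at every operator.

**Theorem 4.2.** *Every polynomial-space bounded logic is polynomially scaled.*

*Proof.* Put $T_\kappa=Z_D$, where $D$ is the least common denominator of the endpoints and shift constants in $\kappa$. Then $D\le2^{|\kappa|}$. Condition 1 is immediate for negation and shifts, and holds for modalities by Lemma 3.2. Condition 2 is arithmetic on rationals of polynomial length.

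For Condition 3, we claim that a nonempty $S$ supports a premise iff the premise has a co-rule all of whose conclusions meet $\bigcup S$. 'Only if' is completeness. 'If' is soundness, applied to the inclusion of $X=\bigcup S$ into $[0,1]^n$. The empty set supports nothing.

The condition in the claim is tested by looping through the co-rules, their conclusions, and all tuples of cells. Indices have polynomial length, and so do conclusions by the endpoint condition. ∎

**Theorem 4.3.** *Let $\mathcal L$ be polynomially scaled.*

1. *Satisfiability of sequents is in PSpace.*
2. *Satisfiability of a sequent $\Gamma$ under a global assumption $\Theta$ is in ExpTime. Satisfiable instances have models with at most exponentially many states.*

*Proof.* Give each occurrence the scale of its context. This assignment is admissible. Types have polynomial length. By Condition 2, they can be recognized in polynomial space, since finitely many intervals have a common point iff they meet pairwise. Say that a tuple of cells *satisfies* a sequent if, for each literal $\phi\in I$, the cell at the root of $\phi$ lies in $I$. By Condition 1, a state satisfies the sequent iff its cells do.

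*(1)* It suffices to search $S_0$ for a tuple satisfying the input. We decide $s\in S_\ell$ by Lemma 3.6. Enumerate the types on layer $\ell$ that extend $s$, and run the algorithm of Condition 3 on the premise of each. Its oracle queries are answered by recursive calls for $S_{\ell+1}$. Beyond the last layer, the only query is the empty tuple, and the answer is positive. The recursion has linear depth, and each call holds polynomially many bits.

*(2)* Consider types on the set of all occurrences in $\Gamma$ and $\Theta$. Let $u_i=\heartsuit_i\phi_i$ be the modal occurrences, with argument occurrences $u_i'$. For a set $W$ of types, put
$$W'=\{(b(u_i'))_i\mid b\in W\}.$$
Start with the set $W$ of all types satisfying $\Theta$, and repeatedly delete a type whose premise is not supported by $W'$. Accept if a type satisfying $\Gamma$ survives.

There are exponentially many types. Each support test takes exponential time when its oracle is answered from a table, so the whole procedure takes exponential time.

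Suppose that a model satisfies $\Theta$ everywhere. The premise of the type of a state $x$ is satisfied by $(X,([\![\phi_i]\!])_i,\xi(x))$. Hence, as long as $W$ contains the types of all states, none of them can be deleted. The procedure therefore accepts every satisfiable instance.

Conversely, let $W$ be the final set. For each $a\in W$, choose a supporting one-step model $(X_a,f^a,t_a)$ and a map $j_a\colon X_a\to W$ such that $f_i^a(x)\in j_a(x)(u_i')$ for all $i$ and $x$. Define a model on $W$ by $\xi(a)=Fj_a(t_a)$, giving each atom at $a$ a value common to its cells.

We show by induction on the occurrence $u$ that its value at every $a\in W$ lies in $a(u)$. The non-modal cases hold because $a$ is a type. For $u=u_i$, the induction hypothesis gives $[\![\phi_i]\!]\circ j_a\sim_{T_{u_i'}}f_i^a$. Naturality and admissibility now yield
$$[\![\heartsuit_i\phi_i]\!](a)=\heartsuit_i([\![\phi_i]\!]\circ j_a)(t_a)\ \sim_{T_{u_i}}\ \heartsuit_if_i^a(t_a)\in a(u_i).$$
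Thus all states satisfy $\Theta$, and any surviving type that satisfies $\Gamma$ does so as a state. ∎

**Corollary 4.4.** *In every polynomial-space bounded logic, satisfiability under global assumptions is in ExpTime. In particular, this holds for $\mathcal L_{\mathsf{gen}}$.*

*Proof.* Combine Theorems 4.2 and 4.3. The logic $\mathcal L_{\mathsf{gen}}$ is polynomial-space bounded by [7, Theorem 5.9]. ∎

**Remark 4.5.** Both bounds of Theorem 4.3 are tight for $\mathcal L_{\mathsf{gen}}$. The appendix gives the routine embedding of two-valued modal logic that shows this.

## 5 Semialgebraic Logics

We next exploit that scales may have real points. In this section, a logic may have binary connectives besides $\land$, such as Łukasiewicz disjunction, product or Gödel implication. By an *existential formula* we mean one over the ordered field of reals. Polynomials are written as lists of monomials, with binary integer coefficients and unary exponents.

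**Definition 5.1.** A logic is *semialgebraic* if the following hold.

1. Its connectives come from finitely many families $h_c$, indexed by a rational parameter $c$. For each family, the relation $h_c(\bar r)=s$ is defined by a fixed existential formula in $c,\bar r,s$.
2. There is a polynomial $q$ such that for all $\heartsuit_1,\dots,\heartsuit_n$ and each one-step model $(X,f,t)$, some one-step model $(Y,f|_Y,t')$ with $Y\subseteq X$ and $|Y|\le q(n)$ has the same $n$ modal values.
3. From $\heartsuit_1,\dots,\heartsuit_n$ and $m$ in unary, one can compute in polynomial time an existential formula $\Phi_m(z^1,\dots,z^m,y)$ stating that some $t\in F\{1,\dots,m\}$ has $\heartsuit_i(j\mapsto z^j_i)(t)=y_i$ for all $i$.

**Example 5.2.** The modalities $\mathbf G$ and $\mathbf E$, together over $\mathcal D$, satisfy Conditions 2 and 3. By (S), $\mathbf Gf(\mu)=y$ iff $\mu(f\ge y)\ge y$ and $\mu(f>y)\le y$. Thus $n$ modal values are preserved if we preserve the means of at most $2n$ bounded functions. The mean of a bounded random vector in finite dimension lies in the convex hull of its range. As in [7], Carathéodory's theorem then gives $q(n)=2n+1$.

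For Condition 3, quantify over the weights $\mu_j$. A probability $\mu(f\triangleright y)$ is a sum $\sum_jw_j$, where $w_j=\mu_j$ if $f(j)\triangleright y$ and $w_j=0$ otherwise.

We use the following result of Renegar [15, Theorems 1.1 and 1.2, Proposition 4.1]. We state his bounds on parallel time as bounds on work space, using the usual simulation [2]; compare [10]. The case of sentences includes Canny's theorem [3].

**Fact 5.3.** *On inputs of length $M$ with $v$ variables in total, the following can be done in work space $(v+\log M)^{O(1)}$:*

- *deciding an existential sentence;*
- *computing a quantifier-free equivalent of an existential formula;*
- *listing the sign vectors that a list of polynomials takes on $\mathbb R^v$.*

For a finite list $y$ of reals in $[0,1]$ and a word $w$ of hedges and Sugeno modalities, define a scale $T(y,w)$ as follows. The scale $T(y,\epsilon)$ consists of $0$, $1$ and the entries of $y$, and $T(y,w\heartsuit)=T(y,w)$. The scale $T(y,wh)$ consists of $0$, $1$ and the boundary points of all sets
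$$\{r\in[0,1]\mid h(r)\triangleright a\}\qquad(a\in T(y,w),\ {\triangleright}\in\{>,\ge\}).\tag{$*$}$$

**Lemma 5.4.** *In a semialgebraic logic, $T(y,wo)$ determines $T(y,w)$ through $o$, and $T(y,w)$ has at most $(n+2)2^{O(|w|)}$ points, where $n$ is the length of $y$.*

*For scales of this form built from sublists of $y$, the tasks in Conditions 2 and 3 of Definition 4.1 can be performed in polynomial space, given an oracle for the truth at $y$ of existential formulas of polynomial size.*

*Proof.* An open cell of $T(y,wh)$ is connected and contains no boundary point of a set $(*)$. It therefore lies inside or outside each such set. This gives determinacy for hedges, and (S) gives it for modalities.

By quantifier elimination, membership in $(*)$ for $h=h_c$ is given by one of finitely many fixed quantifier-free formulas in $c,a,r$. So the number of boundary points is bounded by a constant $e$, and $|T(y,wh)|\le2e|T(y,w)|+2$. For each $j\le e$, the statement that $r$ is the $j$-th boundary point is also given by a fixed quantifier-free formula.

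Every point of $T(y,w)$ thus has a *name* of polynomial length. A name specifies a position in $w$, a starting point there ($0$, $1$, or, at the initial position, an entry of $y$), and a pair $(\triangleright,j)$ for each subsequent hedge. Chaining the fixed formulas turns a name into an existential formula of polynomial size with at most one solution.

The oracle tells us whether a name denotes a point and how two named points compare. We compute the rank of a point by counting the names that denote a smaller point and are lexicographically least for that point. Hence we can compute $|T(y,w)|$ and find names for the endpoints of any numbered cell. This yields an existential formula of polynomial size for membership in the cell.

The remaining tasks in Condition 2 are now oracle queries, with a loop over candidate cells in the case of hedges. For Condition 3, loop through all $s^1,\dots,s^m\in S$ with $1\le m\le q(n)$. Ask whether $\Phi_m(z^1,\dots,z^m,y')$ has a solution with $z^j\in s^j$ and $y'_i\in\beta_i$ for all $i,j$. This is correct by Definition 5.1(2). ∎

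**Theorem 5.5.** *A semialgebraic logic whose modalities are Sugeno modalities and whose only binary connective is $\land$ is polynomially scaled.*

*Proof.* Put $T_{(I,w)}=T(y,w)$, where $y$ lists the endpoints of $I$. These are rational, so the oracle in Lemma 5.4 can be implemented in polynomial space by Fact 5.3. ∎

**Example 5.6.** Both bounds of Theorem 4.3 hold for *generally* with the additional hedges $c\cdot r$, $r^2$ and $\sqrt r$. The thresholds that arise include algebraic numbers of exponential degree.

The modalities of Example 3.3 have the form $h\circ\mathbf G$, and satisfy Definition 5.1(2, 3) by Example 5.2. Every scale that determines $T$ through $h$ also does so through $h\circ\mathbf G$. The preceding proofs therefore apply if such a modality is given the scale of its hedge $h$. Thus the inclusion in Theorem 4.2 is strict already among plain logics.

Other operators, such as $\mathbf E$ and Łukasiewicz disjunction, need the exact values of their arguments. Call a layer *arithmetic* if it contains a binary connective other than $\land$ or a modality that is not Sugeno. (We regard it as part of the syntax which modalities are designated as Sugeno.) The next theorem bounds only the number of arithmetic layers. Their sizes and positions, and the total modal depth, are unrestricted.

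**Theorem 5.7.** *Fix a semialgebraic logic and $k\in\mathbb N$. Given formulas $\phi_1,\dots,\phi_n$ that together have at most $k$ arithmetic layers, and an existential formula $\Psi(y_1,\dots,y_n)$, it is decidable in PSpace whether the values of $\phi_1,\dots,\phi_n$ at some state of some model satisfy $\Psi$.*

*Proof.* Let $N$ be the input size. We compute a quantifier-free definition of $R_0$, working upwards from the trivial definition of $R_{d+1}$. There is one stage for each arithmetic layer and one for each maximal run of other layers, so there are at most $2k+1$ stages. We show that a stage receiving a definition of length $M$ needs work space $(N+\log M)^{O(1)}$.

*An arithmetic layer $\ell$.* Introduce a variable for each occurrence in the layer, using the same variable for occurrences of the same atom. Require that these variables lie in $[0,1]$ and respect $0$ and the connectives. Require moreover that for some $m$ within the bound of Definition 5.1(2), there are $z^1,\dots,z^m\in R_{\ell+1}$ such that $\Phi_m$ holds of these vectors and the variables of the modal occurrences. Quantify existentially over all variables except those of the top occurrences.

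By Lemma 3.4 and Definition 5.1(2), this defines $R_\ell$. The formula has $N^{O(1)}$ variables and length $N^{O(1)}M$, so Fact 5.3 applies.

*A run of non-arithmetic layers $\ell,\dots,\ell'-1$.* Let $y=(y_u)$ be a real vector indexed by the top occurrences $u$ of layer $\ell$. We describe an oracle machine that decides $y\in R_\ell$. It first checks that all entries lie in $[0,1]$.

Give each occurrence at or below $u$, down to the top of layer $\ell'$, the scale $T(y_u,w)$, where $w$ lists the unary operators passed on the way from $u$. These scales are admissible. Since $\{y_u\}$ is a cell, we have $y\in R_\ell$ iff $(\{y_u\})_u\in S_\ell$.

The machine decides this by the recursion in the proof of Theorem 4.3(1), using Lemma 5.4. It stops the recursion at layer $\ell'$, where it decides $s\in S_{\ell'}$ by the query
$$\exists z\,(z\in R_{\ell'}\land z\in s).$$
Here $z\in s$ is expressed by the formulas for cells from the proof of Lemma 5.4. The machine uses space polynomial in $N$, and accesses $y$ only through its queries. Each query has a code of length polynomial in $N$, which stands for an existential formula in $y$ with $N^{O(1)}$ variables and length $N^{O(1)}M$.

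Now eliminate quantifiers from the formulas for *all* codes of this length, and collect the resulting polynomials. The list has length $2^{(N+\log M)^{O(1)}}$ and involves only the variables $y$. Enumerate its sign vectors by Fact 5.3. Each sign vector is attained by some $y$ and fixes the answers to all queries. Run the machine with these answers, and output the disjunction of the sign vectors on which it accepts. This defines $R_\ell$ within the claimed space.

*Composition.* We compose the stages by recomputing bits of intermediate outputs on demand, as for logarithmic-space reductions. The output of a stage has length $2^{(N+\log M)^{O(1)}}$. Since the number of stages is fixed, the total space is polynomial in $N$. Finally, decide $\exists y\,(y\in R_0\land\Psi(y))$ by Fact 5.3. ∎

**Corollary 5.8.** *In $\mathcal L_{\mathsf{gen}}$, validity of $\phi\le\psi$ and of $\phi=\psi$ is in PSpace. For every fixed $k$, these problems and satisfiability of sequents remain in PSpace when $\mathbf E$ and the Łukasiewicz, product and Gödel connectives are allowed in at most $k$ layers.*

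*Proof.* Apply Example 5.2 and Theorem 5.7, taking $\Psi$ to be $y_1>y_2$, $y_1\ne y_2$, or the bounds of the sequent. ∎

## 6 Concept Inclusions

A *TBox* in the sense of [6] is a finite set of inclusions $\phi\sqsubseteq\psi$, each requiring $[\![\phi]\!]\le[\![\psi]\!]$ at every state. An inclusion amounts to a global assumption with one Łukasiewicz implication at the root. The next result therefore also shows that Theorems 4.3(2) and 5.7 cannot be combined.

**Theorem 6.1.** *Satisfiability of sequents under TBoxes is undecidable in $\mathcal L_{\mathsf{gen}}$.*

*Proof (sketch).* Inclusions can force two disjoint events to have the same probability, and their union then has twice that probability. We use this to simulate a two-counter machine, representing the counter value $n$ by $2^{-n}/4$. A union bound shows that such small values can be passed exactly to some successor. The full proof is in the appendix. ∎

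Decidability returns if truth values can be confined to a grid. Following [6, Lemma 3.2], let $\rho_D\colon\mathbb R\to\mathbb R$ fix the multiples of $1/D$ and send each open interval between consecutive multiples to its midpoint. This map is monotone and odd, and commutes with translation by $1/D$.

**Definition 6.2.** A logic *admits rounding* if from any finite list of modalities one can compute, in polynomial time, a positive integer $D_0$ with the following property. For every positive multiple $D$ of $D_0$ and every $t\in FX$, there is $t'\in FX$ such that
$$\heartsuit(\rho_D\circ f)(t')=\rho_D(\heartsuit f(t))$$
for all listed $\heartsuit$ and all $f\colon X\to[0,1]$.

**Proposition 6.3.** *In a plain semialgebraic logic that admits rounding and has $\land$ as its only binary connective, satisfiability of sequents under TBoxes is in ExpTime.*

*Proof.* Let $D$ be the product of $D_0$ and the denominators in the input. In a model, replace each transition $t$ by $t'$ and apply $\rho_D$ to the atoms. By induction, this applies $\rho_D$ to the value of every subformula. The sequent and the inclusions are preserved, so it suffices to consider models in which all these values lie in $Z_{2D}$.

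Run the elimination procedure of Theorem 4.3(2) on the exponentially many maps from subformulas to $Z_{2D}$ that respect the connectives and inclusions, reading values as singleton boxes. Support is decided in exponential time by trying all lists of at most $q(n)$ surviving maps in the formulas $\Phi_m$. The correctness proof is unchanged, except that $[\![\phi_i]\!]\circ j_a=f_i^a$ now holds exactly, so determinacy is not needed. ∎

## 7 Case Studies

We revisit the remaining logics of [7], using the functors of *finitely supported* transitions to which the criterion is applied there. All statements in this section concern these functors. The restriction matters under global assumptions: if $p<1$ holds everywhere, a supremum of values of $p$ can equal $1$ only with infinite branching.

**Non-expansive fuzzy $\mathcal{ALC}$.** A transition is a finitely supported map $t\colon X\to[0,1]$, and
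$$\Diamond f(t)=\max_x\min(t(x),f(x)).$$
Property (S) is immediate. Retaining one maximizing successor for each modal value gives $q(n)=n+1$, and $\Phi_m$ just spells out the maxima. Thus Theorems 5.5 and 5.7 apply. Rounding the degrees $t(x)$ recovers, through Proposition 6.3, the bound of [6].

**Quantitative fuzzy $\mathcal{ALC}$.** For finitely supported distributions and rational $c<1$, the modality $\mathbf M_c$ is given by
$$\mathbf M_cf(\mu)=\max\Big\{\min_{x\in A}f(x)\ \Big|\ A\subseteq\operatorname{supp}\mu,\ \mu(A)>c\Big\},$$
and $\mathbf M_1$ is constantly $0$. Apart from the trivial bound $\ge0$, we have $\mathbf M_cf(\mu)\triangleright a$ iff $\mu(f\triangleright a)>c$. This gives (S), and the argument of Example 5.2 shows that the logic is semialgebraic. Theorems 5.5 and 5.7 therefore apply, also in combination with $\mathbf G$.

Since $\rho_D$ commutes with finite minima and maxima, the modalities $\mathbf M_c$ admit rounding with $t'=t$. Their plain logic thus has TBox reasoning in ExpTime, in contrast to Theorem 6.1.

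**Metric modal logic.** For a metric space $(L,d)$ of labels, a transition is a finitely supported map $t\colon L\times X\to[0,1]$, and
$$\Diamond_\lambda^cf(t)=\max_{\nu,x}\min\big(t(\nu,x),f(x),c\ominus d(\lambda,\nu)\big).$$
Under the assumptions on $L$ made in [7, Section 6], the plain logic is polynomial-space bounded. Corollary 4.4 then gives ExpTime under global assumptions.

Now let $L=\mathbb R^e$, for fixed $e$, with the Euclidean or maximum metric, and let the parameters $\lambda,c$ be rational. Property (S) is again immediate. One maximizing labelled edge for each modal value suffices, and $\Phi_m$ can quantify over these edges. So Theorems 5.5 and 5.7 apply.

For the maximum metric, let $D_0$ be a common denominator of the parameters. Apply $\rho_D$ to the degrees and to the coordinates of the labels, and merge coinciding edges by taking the larger degree. The properties of $\rho_D$ show that this satisfies Definition 6.2. Hence TBox reasoning in the plain logic is in ExpTime.

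## 8 Conclusions and Future Work

Polynomially scaled logics strictly include the polynomial-space bounded logics of [7]. They have satisfiability in PSpace and reasoning under global interval assumptions in ExpTime. The question about global reasoning raised in [7] thus has a positive answer for interval bounds. For inclusions, the answer is negative already for *generally*.

The degree of the polynomial in Theorem 5.7 depends on $k$, so that theorem gives no PSpace bound for unrestricted nesting of *probably*. It would be interesting to know whether the degree can be made independent of $k$. Another direction is to extend the criterion to formulas with shared subformulas, where a single node may have exponentially many contexts.

## A Appendix: Deferred Proofs

**Proof of Theorem 6.1.** It is undecidable whether a deterministic two-counter machine, started with empty counters, runs forever [13]. Let the machine have control states $0,\dots,m$, with $m\ge1$ and initial state $0$. Each transition increments a counter, decrements a positive counter, or checks that a counter is zero. In each configuration, at most one transition is enabled.

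Encode the configuration $(l,n_1,n_2)$ by the values
$$p_0=\frac{l}{4m},\qquad p_1=\frac{2^{-n_1}}4,\qquad p_2=\frac{2^{-n_2}}4.$$
Atoms $p_0',p_1',p_2'$ will hold the next configuration. We also use atoms $u,w,g_1,g_2$, and an atom $b_e$ for each transition $e$. Write $\phi\equiv\psi$ for the inclusions in both directions. Put $\overline\phi=(\neg\phi)\ominus\frac34$, which has value $\max(0,\frac14-[\![\phi]\!])$. The TBox has three parts.

*Doubling.*
$$1\sqsubseteq g_i\lor\neg g_i,\qquad u\equiv\mathbf Gg_i\qquad(i=1,2),$$
$$g_1\land g_2\sqsubseteq0,\qquad w\equiv\mathbf G(g_1\lor g_2).$$

*Transfer.*
$$p_j'\sqsubseteq\tfrac14,\qquad\mathbf Gp_j\sqsubseteq p_j',\qquad\mathbf G\overline{p_j}\sqsubseteq\overline{p_j'}\qquad(j=0,1,2).$$

*Control.* Include $1\sqsubseteq\bigvee_eb_e$. With a transition $e$ from $l$ to $l'$ acting on counter $i$, associate the equations $p_0=\frac l{4m}$, $p_0'=\frac{l'}{4m}$ and $p_{3-i}'=p_{3-i}$, together with

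- $p_i=w$ and $p_i'=u$ for an increment;
- $p_i=u$ and $p_i'=w$ for a decrement;
- $p_i=\frac14$ and $p_i'=\frac14$ for a zero test.

For each such equation $\phi=\psi$, include $b_e\land\phi\sqsubseteq\psi$ and $b_e\land\psi\sqsubseteq\phi$. The sequent $\Gamma$ states that $p_0,p_1,p_2$ encode $(0,0,0)$.

Consider a model of the TBox and a state $x$ that encodes a configuration. Put $\mu=\xi(x)$. The atoms $g_1,g_2$ are indicators of disjoint sets, so $w(x)=2u(x)$. Some $b_e$ has value $1$ at $x$, so the equations of $e$ hold there. If $e$ is a decrement, then $2p_i(x)=p_i'(x)\le\frac14$, so the counter is positive. In every case, $e$ is therefore enabled, and the primed atoms at $x$ encode the next configuration.

Put $v_j=p_j'(x)\le\frac14$. By (S), the transfer inclusions give
$$\mu(p_j>v_j)\le v_j,\qquad\mu(p_j<v_j)=\mu\big(\overline{p_j}>\tfrac14-v_j\big)\le\tfrac14-v_j.$$
Hence the states with $p_j\ne v_j$ for some $j$ have total probability at most $\frac34$. Some state therefore encodes the next configuration. By induction, if $\Gamma$ is satisfied in the model, then the machine runs forever.

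Conversely, suppose that the run is infinite. Take $\mathbb N\times\{1,2,3\}$ as the set of states. At $(n,r)$, interpret the atoms as follows.

- The $p_j$ and $p_j'$ encode configurations $n$ and $n+1$ of the run.
- The atom $b_e$ is $1$ for the transition taken at step $n$, and $0$ otherwise.
- The atom $g_i$ is $1$ if $r=i$, and $0$ otherwise.
- If step $n$ changes counter $i$, then $u=\min(p_i,p_i')$. For a zero test, $u=0$. In both cases, $w=2u$.

Let $(n,r)$ move to $(n+1,1)$, $(n+1,2)$ and $(n+1,3)$ with probabilities $u$, $u$ and $1-2u$. The doubling and control inclusions hold by construction. The transfer inclusions hold because $\mathbf Gf(\mu)=v$ whenever $f$ is constantly $v$ on the support of $\mu$. The state $(0,1)$ satisfies $\Gamma$. ∎

**Details for Remark 4.5.** Two-valued modal satisfiability over serial frames is PSpace-hard [12], and ExpTime-hard under global assumptions [4]. Take an instance in negation normal form with at most $N\ge1$ diamonds, and put $c=1-1/N$. Leave literals, conjunction and disjunction unchanged, and translate
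$$(\Box\phi)^*=\mathbf G\phi^*,\qquad(\Diamond\phi)^*=\mathbf G(\phi^*\ominus c)\oplus c.$$
By (S), the first formula has value $1$ iff $\mu(\phi^*=1)=1$, and the second has value $1$ iff $\mu(\phi^*=1)\ge1/N$. Require the translated query and assumption to have value $1$.

Given a probabilistic model, take supports as successor sets and make an atom true where it has value $1$. The frame is serial, and by induction $\phi$ holds wherever $\phi^*$ has value $1$.

Conversely, in a serial Kripke model, choose at each state between $1$ and $N$ successors that include witnesses for all true diamond subformulas. Take the uniform distribution on them. By induction, $\phi^*$ has value $1$ wherever $\phi$ holds in the original model. ∎
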